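# The evaluation cost of elastic safeguarding in augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case evaluation complexity of the elastically safeguarded augmented Lagrangian method of Birgin, De Marchi, and Mehlitz for the usual ways of selecting multiplier estimates. The method is stopped at an $\epsilon$-approximate KKT point or at an infeasible $\epsilon$-stationary point of the constraint violation. We consider problems of arbitrary dimension with bounded objective and bounded derivatives, and inner tolerances that decrease geometrically to $\epsilon/4$, at least as fast as the penalty parameter can. Let $p=\log\gamma/\log\eta\in(1,2)$, where $\gamma$ is the penalty factor and $\eta$ the elasticity parameter. If the estimates are obtained by projection, by radial rescaling, or by a componentwise rule, the first-order complexity is $\Theta(\epsilon^{-2-2p})$, whereas a rigid safeguard gives $\Theta(\epsilon^{-4})$. The lower bounds need only two equality constraints and hold for every subproblem solver, randomized or not. We also show that the loss disappears if the whole estimate returns to the initial safeguarding set whenever the multiplier vector leaves the enlarged one. For equality constraints, the results extend to derivatives of any order.

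**AMS MSC.** 65K05, 65Y20, 90C30, 90C60.

## 1 Introduction

Consider the nonlinear program

$$
\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0, \tag{NLP}
$$

with smooth data $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, and $h\colon\mathbb R^n\to\mathbb R^\ell$.

A safeguarded augmented Lagrangian method (ALM) for (NLP) takes its multiplier estimates from a compact set $Y$ fixed in advance [1, 4]. Birgin, De Marchi, and Mehlitz [2] analyze an *elastic* version. Whenever the penalty parameter is multiplied by $\gamma\in(0,1)$, the safeguarding set is enlarged by the factor $\eta/\gamma$, where $\gamma<\eta<\sqrt\gamma$. They recover the basic global convergence theory of the *rigid* method, which corresponds to $\eta=\gamma$, and its bound of $O(\log^2(1/\epsilon))$ outer iterations. They conclude that elasticity is free from a theoretical point of view.

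Their bound on the total number of evaluations, however, is $\exp(O(\log^2(1/\epsilon)))$, while a polynomial bound is known for the rigid method [5]. This paper determines how much of that gap can be closed.

**Contribution.** Put $p:=\log\gamma/\log\eta$. We use the stopping test and inner tolerances of [2], assuming that the tolerances decrease by a factor of at most $\gamma$ per iteration until they reach $\epsilon/4$. On the dimension-free problem class of Section 2.3, with at least two equality constraints, we prove the following for first-order evaluations.

1. For every way of selecting the estimates, $O(\epsilon^{-2-2p})$ evaluations suffice (Theorem 4.7).
2. For projection onto any convex body containing the origin in its interior, for radial rescaling, and for all componentwise rules, $\Omega(\epsilon^{-2-2p})$ evaluations are necessary, whatever solver is applied to the subproblems. Every rule, and in particular the rigid method, needs $\Omega(\epsilon^{-4})$ evaluations (Theorem 4.3).
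3. If a multiplier vector outside the enlarged safeguard is replaced as a whole by a point of the initial set $Y$, then $O(\epsilon^{-4})$ evaluations suffice (Theorem 4.8). We call such rules *snap-back* rules.

For equality constraints and derivatives of order $q$, the exponents $2+2p$ and $4$ become $(1+p)(q+1)/q$ and $2(q+1)/q$. The table lists the sharp exponents of $1/\epsilon$ for $\gamma=0.1$ and the values of $\eta$ tested in [2].

| Safeguard | $q=1$ | $q=2$ |
|---|---|---|
| rigid | 4 | 3 |
| elastic with projection, $\eta=0.2$ | 4.86 | 3.65 |
| elastic with projection, $\eta=0.3$ | 5.82 | 4.37 |
| elastic with snap-back | 4 | 3 |

The main step is Theorem 3.5. For each of the three types of rule in item 2, it gives a fixed problem in two variables on which no run can stop before the penalty parameter has fallen to order $\epsilon^p$. For the rigid method, order $\epsilon$ is enough.

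**Outline.** Section 2 fixes the algorithm and the cost model. Section 3 constructs problems on which the elastic method is slow to detect infeasibility. Section 4 contains the complexity bounds, and Section 5 discusses their scope.

### 1.1 Literature review

**Safeguarding.** The rigid method underlies ALGENCAN [1, 4]. Kanzow and Steck [12] give an example in which it succeeds while the unsafeguarded method fails. Elastic safeguards were introduced for convex composite problems by De Marchi, Hoheisel, and Mehlitz [10] and carried over to (NLP) in [2].

**Complexity analysis.** With a first-order subproblem solver, the analysis of Birgin and Martínez [5, §3] yields $O(\epsilon^{-4}\log^2(1/\epsilon))$ evaluations for the rigid method. Our general upper bound refines the counting arguments of [2, 5]. It uses the regularized Taylor method of Birgin et al. [3] and chooses starting points as Grapiglia and Yuan [11] do for a different ALM. Our lower bounds use the hard functions of Carmon, Duchi, Hinder, and Sidford [7] for unconstrained minimization. The new task is to show that the outer iteration forces a prescribed accuracy on these functions, regardless of which approximate stationary points the subproblem solver returns.

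**Infeasible problems.** Chiche and Gilbert [9] study the classical ALM on infeasible convex quadratic programs. Resetting the estimates to zero when they leave a rigid safeguard is used in [4, §5.3] and [6] to obtain optimality properties of infeasible limit points. Snap-back rules are a small generalization of that device. What is new here is their effect on the complexity of the elastic method.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps, and $D^j$ for the $j$-th derivative. Constraints and multipliers are collected in $G:=(g,h)$ and $y:=(\mu,\lambda)$. The projection onto $\mathbb R^m_+\times\mathbb R^\ell$ is $\Pi$, and

$$\Phi(x):=\tfrac12\|\Pi(G(x))\|^2$$

measures infeasibility. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration index, on $n$, or on the stopping tolerances.

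## 2 Augmented Lagrangian framework

### 2.1 The elastic method

For $\upsilon>0$, the augmented Lagrangian is

$$\mathcal L_\upsilon(x,y):=f(x)+\frac1{2\upsilon}\|\Pi(G(x)+\upsilon y)\|^2 .$$

The following is the elastic method of [2] with a convex safeguarding set. We admit $\eta=\gamma$ in order to cover the rigid method as well.

> **Algorithm 1.** *Data:* $\upsilon_0>0$; $\tau,\gamma\in(0,1)$; $\eta\in[\gamma,\sqrt\gamma)$; a compact convex set $Y\subseteq\mathbb R^m\times\mathbb R^\ell$ with $0\in Y$.
>
> Set $\varrho_0:=1$ and $V_{-1}:=+\infty$. For $k=0,1,2,\dots$:
>
> 1. Select $\hat y^k=(\hat\mu^k,\hat\lambda^k)\in\varrho_kY$.
> 2. Find $x^k$ with $\|\nabla_x\mathcal L_{\upsilon_k}(x^k,\hat y^k)\|\le\varepsilon_k$.
> 3. Set $y^k:=\Pi(\hat y^k+G(x^k)/\upsilon_k)$ and $V_k:=\upsilon_k\max\{\|\mu^k-\hat\mu^k\|,\|\lambda^k-\hat\lambda^k\|\}$.
> 4. If $V_k\le\tau V_{k-1}$, set $(\upsilon_{k+1},\varrho_{k+1}):=(\upsilon_k,\varrho_k)$. Otherwise, set $(\upsilon_{k+1},\varrho_{k+1}):=(\gamma\upsilon_k,\eta\varrho_k/\gamma)$.

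Any sequence that satisfies these steps is called a *run*. We abbreviate

$$E:=\max_{y\in Y}\|y\|,\qquad r:=\eta/\gamma,\qquad t_k:=\upsilon_k\varrho_k,\qquad s^k:=\upsilon_k\hat y^k .$$

Each penalty update multiplies $\upsilon_k$ by $\gamma$ and $t_k$ by $\eta$. Since $1\le p<2$,

$$
\upsilon_k/\upsilon_0=(t_k/\upsilon_0)^p,\qquad \upsilon_k\le t_k\le\upsilon_0,\qquad t_k^2\le\upsilon_0\upsilon_k,\qquad \|s^k\|\le Et_k. \tag{2.1}
$$

Step 2 can be written as

$$
\|\nabla P_k(x^k)\|\le\upsilon_k\varepsilon_k,\qquad\text{where}\quad P_k(x):=\upsilon_kf(x)+\tfrac12\|\Pi(G(x)+s^k)\|^2. \tag{2.2}
$$

Given $0<\epsilon\le\delta\le1$, the method stops at the first iteration at which either

$$
\|\nabla f(x^k)+G'(x^k)^\top y^k\|\le\epsilon,\quad \|\Pi(G(x^k))\|_\infty\le\delta,\quad \mu_i^k=0\ \text{ whenever }g_i(x^k)<-\delta, \tag{2.3}
$$

or

$$
\|\nabla\Phi(x^k)\|\le\epsilon,\qquad \|\Pi(G(x^k))\|_\infty>\delta. \tag{2.4}
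$$

This is the test of [2, §4], with the same tolerance $\epsilon$ for both gradients.

### 2.2 Selection rules

Our lower bounds use equality constraints only. For $m=0$, we distinguish three types of rule for Step 1. Each starts from $\hat y^0=0$ and acts as follows for $k\ge1$.

- **(P) Projection.** Here $0\in\operatorname{int}Y$, and $\hat y^k$ is the Euclidean projection of $y^{k-1}$ onto $\varrho_kY$.
- **(C) Componentwise rules.** For some fixed $\zeta>0$, one has $\hat y_i^k=y_i^{k-1}$ whenever $|y_i^{k-1}|\le\zeta\varrho_k$. The other components are arbitrary, subject to $\hat y^k\in\varrho_kY$.
- **(R) Radial rescaling.** Here $0\in\operatorname{int}Y$, and $\hat y^k=\theta y^{k-1}$ with the largest $\theta\in(0,1]$ for which this vector lies in $\varrho_kY$.

Type (C) covers clipping to a box and resetting the offending components to zero, the two operations discussed in [2, §3.3]. A fourth type is defined for any $m$.

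- **(S) Snap-back rules.** For $k\ge1$, one has $\hat y^k=y^{k-1}$ if $y^{k-1}\in\varrho_kY$, and $\hat y^k\in Y$ otherwise.

Since $Y\subseteq\varrho_kY$, snap-back rules are admissible in Step 1.

### 2.3 Problem class and cost model

Fix an integer $q\ge1$, and put $\alpha:=(q+1)/q$. For $L>0$, the class $\mathcal P_q(L)$ consists of all problems (NLP), with any number of variables, whose data are of class $C^{q+1}$ and satisfy

$$0\le f(x)\le L,\qquad \|G(0)\|\le L,\qquad \|D^jf(x)\|\le L,\qquad \|D^jG(x)\|\le L$$

for all $x$ and $1\le j\le q+1$. If $q\ge2$, we require $m=0$, because inequality constraints limit the smoothness of $\mathcal L_\upsilon$.

An *evaluation* at $x$ returns the values and derivatives of $f$ and $G$ at $x$. Our upper bounds use derivatives up to order $q$. Our lower bounds are proved on $C^\infty$ problems and allow derivatives of all orders. An *implementation* is a deterministic or randomized procedure that produces a run, accesses the problem only through evaluations, and evaluates every iterate $x^k$.

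In Section 4, the inner tolerances are those of [2, §4], with a restriction on their rate of decrease:

$$
\varepsilon_k=\max\{\epsilon/4,\ \gamma_\varepsilon^k\,\bar\varepsilon\},\qquad \bar\varepsilon>0,\qquad 0<\gamma_\varepsilon\le\gamma. \tag{2.5}
$$

## 3 Analysis of infeasibility detection

The complexity analysis in [2] rests on an estimate of the form $\|\nabla\Phi(x^k)\|\le Ct_k$. In this section, we construct problems on which the reverse inequality holds at every iteration of every run. Throughout, $m=0$ and $\ell\ge2$.

### 3.1 A family of test problems

Let $\kappa(t):=e^{-1/t}$ for $t>0$ and $\kappa(t):=0$ otherwise. For a parameter $\beta\in[0,1]$, define

$$
\chi(\xi):=\frac{\kappa(2-|\xi|)}{\kappa(2-|\xi|)+\kappa(|\xi|-1)},\qquad
\psi(\xi):=\xi\chi(\xi),\qquad
\phi(\xi):=\Bigl(5-2\beta\int_0^\xi\psi\Bigr)^{1/2}.
$$

The function $\chi$ is smooth and nonincreasing in $|\xi|$. It equals $1$ exactly on $[-1,1]$ and vanishes for $|\xi|\ge2$. Hence $1\le\phi\le\sqrt5$. With $\vartheta:=\psi/\phi$, we have $\phi'=-\beta\vartheta$.

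On $[-1,1]$, we have $\phi(\xi)=\sqrt{5-\beta\xi^2}$. There, the graph of $\phi$ is a line segment for $\beta=0$, an elliptic arc for $0<\beta<1$, and a circular arc for $\beta=1$. These three shapes will serve for the three types of rule.

Fix $\bar F\ge0$. A *load* is a smooth function $F\colon\mathbb R^N\to[0,\infty)$ such that

$$
\|\nabla F(u)\|\le1\quad\Longrightarrow\quad F(u)\le\bar F. \tag{3.1}
$$

We allow $N=0$ and $F=0$. Choose $B\ge2\sqrt\ell$ so large that $B^2>\tau^2(B^2+2\bar F+2)$. Given orthonormal vectors $a,d\in\mathbb R^\ell$ and $b\in(0,1]$, define, for $x=(w,z,u)\in\mathbb R\times\mathbb R\times\mathbb R^N$,

$$
\begin{gathered}
R:=\sqrt{B^2+z^2+2F(u)},\qquad \xi:=w/R,\\
f(x):=4+\arctan z+b\arctan w,\qquad h(x):=w\,a+R\,\phi(\xi)\,d .
\end{gathered}\tag{3.2}
$$

Since $\|h(x)\|_\infty\ge B/\sqrt\ell\ge2$, the method can stop only through (2.4).

Until Section 3.5, we fix $K>0$ and work under the normalization

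$$
\upsilon_0\text{ is sufficiently small},\qquad b=\sqrt{\upsilon_0},\qquad \varepsilon_k\le K\upsilon_0\ \text{ for all }k. \tag{3.3}
$$

The constants and the smallness threshold may depend on $\tau,\gamma,\eta,Y,\zeta,K,\bar F$. They do not depend on $\upsilon_0$, the load, or the run. A scaling argument will remove (3.3) at the end.

Write $s^k_a:=\langle a,s^k\rangle$ and $s^k_d:=\langle d,s^k\rangle$. Let $w_k,z_k,u^k,R_k,\xi_k$ be the values at $x^k$, and put

$$\omega_k:=\frac{s_d^k}{R_k\phi(\xi_k)},\qquad A_k:=\phi(\xi_k)^2+\beta\xi_k\psi(\xi_k)\in[1,9].$$

The partial derivatives of $R\phi(w/R)$ with respect to $w$ and $R$ are $\phi'(\xi)$ and $\phi(\xi)-\xi\phi'(\xi)$. Consequently,

$$
\partial_zP_k(x^k)=\frac{\upsilon_k}{1+z_k^2}+(1+\omega_k)A_kz_k,\qquad
\nabla_uP_k(x^k)=(1+\omega_k)A_k\nabla F(u^k). \tag{3.4}
$$

Setting $b_k:=b/(1+w_k^2)-\partial_wP_k(x^k)/\upsilon_k$, we can write the formula for $\partial_wP_k(x^k)$ as

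$$
R_k\bigl(\xi_k-\beta\psi(\xi_k)\bigr)+s_a^k-\beta s_d^k\,\vartheta(\xi_k)=-\upsilon_kb_k . \tag{3.5}
$$

By (2.2) and (3.3), $|b_k-b/(1+w_k^2)|\le Kb^2$. The same differentiation without objective and shift gives

$$
\partial_w\Phi(x^k)=R_k\bigl(\xi_k-\beta\psi(\xi_k)\bigr),\qquad \partial_z\Phi(x^k)=A_kz_k. \tag{3.6}
$$

We begin with properties that do not depend on the selection rule.

**Lemma 3.1.** *Under (3.3), every run on (3.2) has the following properties.*

1. *For all $k$, we have $|\xi_k|\le2$, $R_k^2\le B^2+2\bar F+1$, $|\xi_k-\beta\psi(\xi_k)|\le Ct_k$, and $cb\le b_k\le2b$.*
2. *For all $k$, we have $\|\nabla F(u^k)\|\le2\upsilon_k\varepsilon_k$ and $\|\nabla\Phi(x^k)\|\ge\upsilon_k/6$.*
3. *For all $k\ge1$, we have $\upsilon_k=\upsilon_0\gamma^{k-1}$, $\varrho_k=r^{k-1}$, and $t_k=\upsilon_0\eta^{k-1}$.*

*Proof.* For small $\upsilon_0$, we have $|\omega_k|\le1/2$ and $\varepsilon_k\le1/4$. From (2.2) and (3.4),

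$$\|\nabla F(u^k)\|\le2\upsilon_k\varepsilon_k\le1,\qquad |z_k|\le2\upsilon_k(1+\varepsilon_k)\le1 .$$

Together with (3.1), this gives the bound on $R_k$. Using (3.4) again, we find $\frac32A_k|z_k|\ge\upsilon_k(\frac12-\varepsilon_k)\ge\upsilon_k/4$. Assertion 2 now follows from (3.6).

Since $|b_k|\le b+Kb^2\le2b$, equation (3.5) yields $|\xi_k-\beta\psi(\xi_k)|\le Ct_k<2$. As $\psi$ vanishes outside $(-2,2)$, we obtain $|\xi_k|<2$. Thus $|w_k|\le C$, which gives $b_k\ge cb$ and proves assertion 1.

Finally,

$$V_k^2=\|h(x^k)\|^2=R_k^2\Bigl(5+2\int_0^{\xi_k}\xi\,(1-\beta\chi(\xi))\,d\xi\Bigr).$$

The integrand is odd and nondecreasing, so the integral lies in $[0,Ct_k]$ by assertion 1. Hence $5B^2\le V_k^2\le5(B^2+2\bar F+2)$. By the choice of $B$, the test in Step 4 fails for every $k\ge1$. It holds for $k=0$, and assertion 3 follows. ∎

### 3.2 The line: projection

Unless $Y$ is a ball centered at the origin, projection changes the direction of some long vectors. The resulting sideways shift keeps the iterates away from the stationary points of $\Phi$.

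**Lemma 3.2.** *Suppose that $0\in\operatorname{int}Y$ and that $Y$ is not a Euclidean ball centered at the origin. Let $\beta=0$. There are $a,d$, depending only on $Y$, such that, under (3.3), every run with rule (P) satisfies $\|\nabla\Phi(x^k)\|\ge ct_k$ for all $k$.*

*Proof.* The support function $\sigma_Y$ is not constant on the unit sphere. It is therefore not constant along some great circle $\theta\mapsto d(\theta)$, parametrized by arc length. Being Lipschitz continuous, $\theta\mapsto\sigma_Y(d(\theta))$ has a nonzero derivative at some $\theta_0$. After reversing the orientation if necessary, we may write this derivative as $2c_0>0$. Put $d:=d(\theta_0)$ and $a:=d'(\theta_0)$.

If $y$ maximizes $\langle d,\cdot\rangle$ over $Y$, then $\sigma_Y(d(\theta))-\langle d(\theta),y\rangle$ is nonnegative and vanishes at $\theta_0$. Differentiation gives $\langle a,y\rangle=2c_0$.

Let $\Pi_Y$ be the projection onto $Y$, so that $\langle\tilde y-\Pi_Y\tilde y,\,y-\Pi_Y\tilde y\rangle\le0$ for all $y\in Y$. Divide this inequality by $\|\tilde y\|$, and let $\|\tilde y\|\to\infty$ with $\tilde y/\|\tilde y\|\to d$. We see that every accumulation point of $\Pi_Y\tilde y$ maximizes $\langle d,\cdot\rangle$ over $Y$. By compactness, $\langle a,\Pi_Y\tilde y\rangle\ge c_0$ whenever $\tilde y$ is long enough and its direction is close enough to $d$.

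For $k\ge1$, rule (P) gives

$$s^k=t_k\Pi_Y\tilde y,\qquad \tilde y:=\frac{h(x^{k-1})+s^{k-1}}{\upsilon_{k-1}\varrho_k}.$$

By Lemma 3.1, the numerator is within $C\upsilon_0$ of $\sqrt5R_{k-1}d$, and the denominator is at most $r\upsilon_0$. Thus $s_a^k\ge c_0t_k$ for small $\upsilon_0$. Equations (3.5) and (3.6) now give

$$-\partial_w\Phi(x^k)=s_a^k+\upsilon_kb_k\ge c_0t_k .$$

The case $k=0$ follows from Lemma 3.1 and $t_0=\upsilon_0$. ∎

### 3.3 The ellipse: componentwise rules

A componentwise rule may discard all large components. We therefore tune the curvature so that one multiplier oscillates with an amplitude growing at the same rate as the safeguard, while staying small enough to be accepted.

**Lemma 3.3.** *Let $r>1$ and $\beta=r/(1+r)$, and let $a,d$ be the first two coordinate vectors. Under (3.3), every run with a rule of type (C) satisfies $\|\nabla\Phi(x^k)\|\ge cb\,t_k$ for all $k$.*

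*Proof.* Since $|\xi-\beta\psi(\xi)|\ge(1-\beta)|\xi|$, Lemma 3.1 gives $|\xi_k|\le Ct_k\le1$. Thus $\psi(\xi_k)=\xi_k$ and $|b_k-b|\le Cb^2$. With $\beta_k:=\beta(1+\omega_k)\in(0,1)$, equation (3.5) becomes

$$
(1-\beta_k)w_k=-\upsilon_k(\hat y_1^k+b_k). \tag{3.7}
$$

Put $r_k:=\beta_k/(1-\beta_k)$. Inserting (3.7) into $y_1^k=\hat y_1^k+w_k/\upsilon_k$ gives $y_1^k+b_k=-r_k(\hat y_1^k+b_k)$. Hence

$$
\bigl|(y_1^k+b)+r_k(\hat y_1^k+b)\bigr|\le Cb^2 . \tag{3.8}
$$

We have $|r_k-r|\le Ct_k$ and $\sum_kt_k\le C\upsilon_0$. For small $\upsilon_0$, the products $\pi_k:=r_0\cdots r_{k-1}$ therefore satisfy $r^k/2\le\pi_k\le2r^k$.

We show by induction that $\hat y_1^k=y_1^{k-1}$ for all $k\ge1$. Assume this for the indices $1,\dots,k-1$. Iterating (3.8) from $\hat y_1^0=0$ yields

$$\Bigl|\frac{(-1)^k(y_1^{k-1}+b)}{\pi_k}-b\Bigr|\le Cb^2\sum_{j\ge1}\pi_j^{-1}\le\frac b2,$$

where we used $r>1$ and the smallness of $b$. It follows that

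$$\tfrac14br^k\le|y_1^{k-1}+b|\le3br^k .$$

In particular, $|y_1^{k-1}|\le4br\varrho_k\le\zeta\varrho_k$. The component is thus accepted, which completes the induction.

We conclude that $|\hat y_1^k+b|\ge br^k/4$ for all $k\ge0$. By (3.6), (3.7), and $r^k\ge\varrho_k$,

$$|\partial_w\Phi(x^k)|=(1-\beta)|w_k|\ge(1-\beta)\upsilon_k\bigl(\tfrac14br^k-Cb^2\bigr)\ge cb\,t_k. \qquad ∎$$

### 3.4 The circle: radial rescaling

Radial rescaling preserves directions, so the mechanism of Lemma 3.2 is unavailable. For $\beta=1$, the function $\Phi$ is constant along the circular arc $|\xi|\le1$. We show that the iterates never enter this arc: they either stay beyond one end or jump beyond the other.

**Lemma 3.4.** *Let $r>1$ and $\beta=1$, and let $a,d$ be any orthonormal vectors. Under (3.3), every run with rule (R) satisfies $\|\nabla\Phi(x^k)\|\ge cb\,t_k$ for all $k$.*

*Proof.* Put $W(\xi):=\xi-\psi(\xi)$. This function is odd and nondecreasing, and it vanishes exactly on $[-1,1]$. On that interval, $\vartheta'(\xi)=5(5-\xi^2)^{-3/2}>1/3$. Hence $\vartheta'\ge1/3$ on a slightly larger interval. For small $\upsilon_0$, the larger interval contains every $\xi_k$, because $|W(\xi_k)|\le C\upsilon_0$. The rest of the proof has three steps.

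▷ We first derive a recursion for $\xi_k$. Let $k\ge1$. The vector $\upsilon_{k-1}y^{k-1}=h(x^{k-1})+s^{k-1}$ has norm at most $C$ and $d$-component at least $1$. All points of $\upsilon_{k-1}\varrho_kY$ have norm at most $Er\upsilon_0<1$. Therefore $y^{k-1}\notin\varrho_kY$, and $s^k$ is the positive multiple of $y^{k-1}$ on the boundary of $t_kY$. As $0\in\operatorname{int}Y$, this gives $ct_k\le s_d^k\le Ct_k$.

Equation (3.5) at iteration $k-1$ can be rearranged as

$$\langle a,\upsilon_{k-1}y^{k-1}\rangle=\vartheta(\xi_{k-1})\,\langle d,\upsilon_{k-1}y^{k-1}\rangle-\upsilon_{k-1}b_{k-1}.$$

Thus $|s_a^k/s_d^k-\vartheta(\xi_{k-1})|\le2b\upsilon_{k-1}$. Inserting this into (3.5) at iteration $k$, we obtain

$$
\bigl|R_kW(\xi_k)+s_d^k\bigl(\vartheta(\xi_{k-1})-\vartheta(\xi_k)\bigr)\bigr|\le Cb\,\upsilon_k . \tag{3.9}
$$

▷ Next, we examine a single step. Fix an integer $M\ge4$ with $\eta^{1/M}\ge1/r$, and put $\Lambda_k:=|W(\xi_k)|^{1/M}$. The function $|W|^{1/M}$ is Lipschitz continuous on $[-2,2]$, as follows from the formula for $\chi$ and the identity $\kappa(t)^{1/M}=\kappa(Mt)$.

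Suppose that $|\xi_{k-1}|>1$. Since (3.9) is unchanged when $\xi_{k-1}$ and $\xi_k$ both change sign, we may assume $\xi_{k-1}>1$. There are three cases.

- If $\xi_k\ge\xi_{k-1}$, then $\Lambda_k\ge\Lambda_{k-1}$.
- If $-1\le\xi_k<\xi_{k-1}$, both summands in (3.9) are nonnegative. Hence $\xi_{k-1}-\xi_k\le Cb\upsilon_k/t_k=Cb/\varrho_k$. This gives $\Lambda_k\ge\Lambda_{k-1}-C_1br^{-k}$ for a constant $C_1$.
- If $\xi_k<-1$, then (3.9) gives $R_k|W(\xi_k)|\ge\frac23s_d^k-Cb\upsilon_k\ge ct_k$.

Moreover, $s^0=0$ and (3.5) give $R_0|W(\xi_0)|=\upsilon_0b_0\ge cb\,t_0$. Thus there is $c_1>0$ such that

$$
\Lambda_k\ge2(c_1bt_k)^{1/M}\qquad\text{for }k=0\text{ and in the third case.} \tag{3.10}
$$

▷ Finally, we control the accumulated loss in the second case. Let $S_k:=C_1b\sum_{j>k}r^{-j}$. Since $t_k\ge b^2\eta^k$ and $3/M<1$, for small $b$ we have

$$(c_1bt_k)^{1/M}\ge c_1^{1/M}b^{3/M}r^{-k}\ge S_k\qquad\text{for all }k.$$

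We claim that

$$\Lambda_k\ge(c_1bt_k)^{1/M}+S_k\qquad\text{for all }k.$$

For $k=0$, this follows from (3.10). If the claim holds at $k-1$, then $|\xi_{k-1}|>1$, so one of the three cases occurs. In the first two, the claim at $k$ follows from $t_k\le t_{k-1}$ and $S_{k-1}=S_k+C_1br^{-k}$. In the third, it follows from (3.10).

By (3.6), we conclude that $|\partial_w\Phi(x^k)|\ge\Lambda_k^M\ge c_1b\,t_k$. ∎

### 3.5 Arbitrary algorithmic parameters

We now drop the normalization (3.3). From here on, constants may depend on $\upsilon_0$.

**Theorem 3.5.** *Let $m=0$ and $\ell\ge2$. Fix the data of Algorithm 1, numbers $\varepsilon_{\max}>0$ and $\bar F\ge0$, and one of the types (P), (C), (R). There are parameters $\beta,a,d,b,B$ and constants $H\ge1$, $c>0$ with the following property.*

*For every load $F$, consider the problem with data $(Hf,Hh)$, where $f,h$ are given by (3.2). Every run on this problem with a rule of the chosen type and tolerances $\varepsilon_k\le\varepsilon_{\max}$ violates (2.3) at every iteration, updates the penalty parameter at every iteration $k\ge1$, and satisfies*

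$$
\|\nabla\Phi(x^k)\|\ge c\,\upsilon_k\varrho_k,\qquad \|\nabla F(u^k)\|\le2\upsilon_k\varepsilon_k\qquad\text{for all }k. \tag{3.11}
$$

*For runs with arbitrary selections in Step 1, the same holds with $c\,\upsilon_k$ in place of $c\,\upsilon_k\varrho_k$.*

*Proof.* The augmented Lagrangian of $(Hf,Hh)$ with parameter $\upsilon$ is $H$ times that of $(f,h)$ with parameter $\upsilon/H$. Hence a run on $(Hf,Hh)$ is a run on $(f,h)$ with parameters $\upsilon_k/H$, tolerances $\varepsilon_k/H$, and the same $x^k,y^k,\hat y^k,\varrho_k$. In particular, the type of the rule is preserved.

Take $K:=\varepsilon_{\max}/\upsilon_0$ and $b:=\sqrt{\upsilon_0/H}$, and fix $H$ so large that the rescaled run satisfies (3.3). The scaling multiplies $\Phi$ by $H^2\ge1$. Lemma 3.1 gives all assertions for arbitrary selections. It also settles the case $\eta=\gamma$, in which $\varrho_k=1$.

For $\eta>\gamma$, apply Lemma 3.2, 3.3, or 3.4. The case excluded in Lemma 3.2, projection onto a ball centered at the origin, is an instance of (R). ∎

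**Remark 3.6.** With $N=0$, Theorem 3.5 gives a single problem in two variables that works for all $\epsilon$. Every run with a rule of the chosen type needs at least $\log\epsilon/\log\eta-C$ penalty updates and stops with $\upsilon_k\le C\epsilon^p$. The number of penalty updates appearing in the outer complexity bound of [2, §4] is therefore attained up to an additive constant. This holds even if the subproblems are solved to global optimality.

## 4 Complexity analysis

In this section, the tolerances obey (2.5). Since $\gamma_\varepsilon^k\le\gamma^k\le\upsilon_k/\upsilon_0$, we have

$$
\epsilon/4\le\varepsilon_k\le\max\{\epsilon/4,\ \bar\varepsilon\,\upsilon_k/\upsilon_0\}. \tag{4.1}
$$

Constants may depend on $q$, $L$, $\zeta$, the data of Algorithm 1, and the parameters in (2.5).

### 4.1 Lower bounds

By (3.11), the method cannot stop before it has found a very accurate stationary point of the load. To make this expensive, we use the following result of Carmon, Duchi, Hinder, and Sidford.

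**Proposition 4.1** ([7, §§4–5])**.** *For each $q\ge1$, there is $C_0\ge1$ such that, for every integer $T\ge1$, there are a dimension $N$ and a random $C^\infty$ function $\Psi\colon\mathbb R^N\to\mathbb R$ with the following properties.*

1. *Everywhere, $|\Psi|\le C_0T$, $\|\nabla\Psi\|\le C_0\sqrt T$, and $\|D^j\Psi\|\le C_0$ for $2\le j\le q+1$.*
2. *Let $\hat\Psi:=\Psi+\|\cdot\|^2/10$. For any randomized algorithm that receives the value and all derivatives of $\hat\Psi$ at its query points, with probability at least $1/2$, we have $\|\nabla\hat\Psi\|>1/2$ at each of the first $T$ queries.*

In the notation of [7], $\hat\Psi$ is $\hat f_{T;U}$. The function $\Psi$ is their chain function, a sum of $T$ uniformly bounded terms, composed with a random rotation and a smooth nonexpansive map. We modify it to obtain a load.

**Lemma 4.2.** *For each $q\ge1$, there is $\bar F$ such that, for every integer $T\ge1$, there is a random load $F$ with $F(0)\le\bar F$ and $\|D^jF\|\le\bar F$ for $2\le j\le q+1$ that has the following property. For any randomized algorithm querying $F$ and its derivatives, with probability at least $1/2$, we have $\|\nabla F\|>\frac12T^{-1/\alpha}$ at each of the first $T$ queries.*

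*Proof.* Put $\sigma:=T^{-1/(q+1)}\le1$ and $\rho:=10C_0\sigma\sqrt T\ge1$. Fix a smooth function $\Gamma$ with $0\le\Gamma'\le1$, $\Gamma=0$ on $(-\infty,0]$, and $\Gamma'=1$ on $[1,\infty)$. Define

$$F(u):=\sigma^{q+1}\bigl(\hat\Psi(u/\sigma)+C_0T\bigr)+\Gamma(\|u\|-\rho).$$

Then $F\ge0$ and $F(0)\le2C_0$. The derivatives of orders $2,\dots,q+1$ are bounded independently of $T$, because $\sigma\le1$ and the last summand vanishes on the unit ball.

For $\|u\|\ge\rho$, we have

$$
\Bigl\langle\nabla F(u),\frac u{\|u\|}\Bigr\rangle\ge\sigma^q\Bigl(\frac{\|u\|}{5\sigma}-C_0\sqrt T\Bigr)+\Gamma'(\|u\|-\rho)\ge\sigma^q+\Gamma'(\|u\|-\rho).
$$

Thus $\|\nabla F(u)\|\le1$ implies $\|u\|\le\rho+1\le2\rho$, and then $F(u)\le2C_0+40C_0^2+1$. This proves (3.1).

Similarly, $\|\nabla F(u)\|\le\sigma^q/2=\frac12T^{-1/\alpha}$ implies $\|u\|<\rho$, and then $\|\nabla\hat\Psi(u/\sigma)\|\le1/2$. A query to $F$ can be answered by one query to $\hat\Psi$, so Proposition 4.1 completes the proof. ∎

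**Theorem 4.3.** *Let $m=0$, $\ell\ge2$, and $q\ge1$. Fix the data of Algorithm 1, the parameters in (2.5), and the constant $\zeta$ in (C). There are $L,c>0$ such that the following holds for all sufficiently small $\epsilon>0$ and all $\delta\in[\epsilon,1]$.*

1. *For every implementation with a rule of type (P), (C), or (R), there is a problem in $\mathcal P_q(L)$ on which, with probability at least $1/2$, it needs more than $c\,\epsilon^{-(1+p)\alpha}$ evaluations to stop.*
2. *For every implementation with any rule, the same holds with $c\,\epsilon^{-2\alpha}$.*

*Proof.* Apply Theorem 3.5 with $\varepsilon_{\max}:=\max\{1,\bar\varepsilon\}$ and the loads of Lemma 4.2.

▷ We first check that the resulting problems belong to $\mathcal P_q(L)$ with $L$ independent of $T$. The conditions on $f$ and $h(0)$ are immediate. Since $F\ge0$ and $\|D^2F\|\le\bar F$, we have $\|\nabla F\|^2\le2\bar FF$. Thus $Q:=R^2$ satisfies $\|D^jQ\|\le CR$ for $1\le j\le q+1$.

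By the chain rule, $D^jR$ is a linear combination of terms consisting of $R^{1-2i}$ times a product of $i\ge1$ derivatives of $Q$. Each such term is bounded by $CR^{1-i}\le C$.

Next, every partial derivative of order $j\ge1$ of $(w,R)\mapsto R\phi(w/R)$ is $R^{1-j}$ times a bounded function of $w/R$, because $\phi'$ has compact support. Another application of the chain rule bounds $D^jh$ for $1\le j\le q+1$.

▷ Now suppose that a run as in assertion 1 stops at iteration $k$. Then (2.4) holds, and (3.11) gives $t_k\le C\epsilon$. By (2.1) and (4.1), we have $\upsilon_k\le C\epsilon^p$ and $\varepsilon_k\le C\epsilon$. Hence

$$\|\nabla F(u^k)\|\le C_2\,\epsilon^{1+p},$$

with $C_2$ independent of $T$. Choose $T:=\lfloor(2C_2\epsilon^{1+p})^{-\alpha}\rfloor$, so that the right-hand side is at most $\frac12T^{-1/\alpha}$.

Each evaluation of the problem can be simulated by one query to $F$, and $x^k$ is an evaluated point. By Lemma 4.2, the implementation needs more than $T$ evaluations with probability at least $1/2$ over $F$ and its own random choices. The same then holds for at least one realization of $F$.

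For assertion 2, the last statement of Theorem 3.5 gives $\upsilon_k\le C\epsilon$ at the stopping iteration. The argument is then the same, with $p$ replaced by $1$. ∎

**Remark 4.4.** Knowing that the problem is feasible does not help. Add a variable $x_{n+1}$ on which nothing depends; it may be regarded as a further coordinate of $u$. Then replace the constraint function $h$ by

$$h(x)-\chi(x_{n+1}-5I)\,h(0),$$

where $I$ is independent and uniform on $\{1,\dots,4T\}$. The new problem is feasible at $(0,5I)$ and belongs to $\mathcal P_q(CL)$. Each query meets the support of the modification for at most one value of $I$. Hence the first $T$ answers are unchanged with probability at least $3/4$. Theorem 4.3 therefore holds for feasible problems, with probability $1/4$ in place of $1/2$.

### 4.2 Upper bounds

We now allow any problem in $\mathcal P_q(L)$, including inequality constraints when $q=1$. Put $x^{-1}:=0$ and

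$$\Delta_k:=\min\{P_k(0),P_k(x^{k-1})\}.$$

By (2.1), $\Delta_k\le P_k(0)\le C$. The next lemma is the standard estimate for the regularized Taylor method [3]. We include the proof because the required derivative bounds hold only near a sublevel set of $P_k$.

**Lemma 4.5.** *There is a deterministic subproblem solver, using derivatives up to order $q$ and a regularization weight depending only on the fixed constants, that finds $x^k$ satisfying (2.2) and $P_k(x^k)\le\Delta_k$ within*

$$C\bigl(1+\Delta_k(\upsilon_k\epsilon)^{-\alpha}\bigr)$$

*evaluations.*

*Proof.* Suppose that $P_k(x)\le P_k(0)$. Then $\|\Pi(G+s^k)\|\le C$ on the unit ball around $x$. On that ball, the derivatives of $P_k$ of orders $1,\dots,q$ are bounded by $C$, and $D^qP_k$ is $C$-Lipschitz. For $q=1$, this follows from $\nabla P_k=\upsilon_k\nabla f+G'^\top\Pi(G+s^k)$ and the nonexpansiveness of $\Pi$. For $q\ge2$, it follows from the product rule, since $m=0$.

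Let $\mathcal T$ be the Taylor polynomial of degree $q$ of $P_k(x+\cdot)$ at the origin. There is a constant $C_3>0$ such that, for $\|d\|\le1$,

$$
\begin{gathered}
|\mathcal T(d)-P_k(x)|\le C_3,\qquad |P_k(x+d)-\mathcal T(d)|\le C_3\|d\|^{q+1},\\
\|\nabla P_k(x+d)-\nabla\mathcal T(d)\|\le C_3\|d\|^q .
\end{gathered}
$$

Let $d$ minimize $\mathcal T(d)+2C_3\|d\|^{q+1}$ over the unit ball. Comparison with $d=0$ shows that $\|d\|<1$ and that

$$P_k(x+d)\le P_k(x)-C_3\|d\|^{q+1}.$$

Stationarity of $d$ gives $\|\nabla P_k(x+d)\|\le(2q+3)C_3\|d\|^q$.

Start from whichever of $0$ and $x^{k-1}$ attains $\Delta_k$, and repeat the step $x\leftarrow x+d$ until (2.2) holds. Every step except the last decreases $P_k$ by at least $c(\upsilon_k\varepsilon_k)^\alpha$. The assertion follows from $P_k\ge0$ and $\varepsilon_k\ge\epsilon/4$. ∎

From now on, Step 2 uses this solver. Step 3 gives $\|\Pi(G(x^k))\|\le\sqrt2V_k$, and we have $\upsilon_k^2\|y^k\|^2\le2P_k(x^k)\le2\Delta_k$. Moreover, $\|s^k\|^2\le C\upsilon_k$ by (2.1). These facts yield

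$$
V_k^2\le C(\Delta_k+\upsilon_k)\le C\quad(k\ge0),\qquad \Delta_k\le C(V_{k-1}^2+\upsilon_k)\quad(k\ge1). \tag{4.2}
$$

Let $J$ be the set of iterations, before the stopping iteration, at which the penalty parameter is updated.

**Lemma 4.6.** *There is $c_2>0$ such that every iteration $k$ at which the method does not stop satisfies*

$$
\upsilon_k(1+\|\hat y^k\|)>c_2\epsilon . \tag{4.3}
$$

*The method stops, and the total number of evaluations is at most*

$$
C\epsilon^{-2\alpha}+C\sum_{j\in J}V_j^2\,(\upsilon_j\epsilon)^{-\alpha}. \tag{4.4}
$$

*Proof.* Suppose that (4.3) fails for a sufficiently small $c_2$. Then $\varepsilon_k\le\epsilon$ by (4.1), and $\|s^k\|\le\delta$. By (2.2),

$$\|\nabla\Phi(x^k)\|\le\upsilon_k\varepsilon_k+L\upsilon_k+L\|s^k\|\le\epsilon .$$

Thus either (2.4) holds or $\|\Pi(G(x^k))\|_\infty\le\delta$. In the latter case (2.3) holds, since $g_i(x^k)<-\delta$ implies $g_i(x^k)+s_i^k<0$ and hence $\mu_i^k=0$. This proves (4.3).

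In particular, each $j\in J$ satisfies $t_j\ge c\epsilon$, and so $\upsilon_j\ge c\epsilon^p$. The numbers $\upsilon_j$, $j\in J$, are distinct terms of a geometric sequence. Therefore $J$ is finite, and

$$
\log(2/\epsilon)\sum_{j\in J}\upsilon_j(\upsilon_j\epsilon)^{-\alpha}\le C\log(2/\epsilon)\,\epsilon^{-\alpha-p/q}\le C\epsilon^{-2\alpha}. \tag{4.5}
$$

The last inequality uses $p<2\le q+1$.

Call a maximal block of iterations with the same penalty parameter a *phase*. The test in Step 4 holds at every iteration of a phase except possibly the last, so $V_k$ decreases geometrically there. If $V_k\le\epsilon$ and $\varepsilon_k\le\epsilon$, then (2.3) holds. Indeed, $\|\Pi(G(x^k))\|_\infty\le V_k$, and $\mu_i^k>0$ implies $|g_i(x^k)|\le V_k$. By (2.5) and (4.2), each phase therefore has at most $C\log(2/\epsilon)$ iterations, and the method stops.

The first phase costs at most $C\log(2/\epsilon)\,\epsilon^{-\alpha}\le C\epsilon^{-2\alpha}$ evaluations. In the phase following $j\in J$, we have $\upsilon_k=\gamma\upsilon_j$ and $V_{k-1}\le\tau^{k-1-j}V_j$. By Lemma 4.5, (4.2), and the inequality $1\le C\upsilon_j(\upsilon_j\epsilon)^{-\alpha}$, this phase costs at most

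$$C\bigl(V_j^2+\upsilon_j\log(2/\epsilon)\bigr)(\upsilon_j\epsilon)^{-\alpha}$$

evaluations. Summing over $J$ and using (4.5) gives (4.4). ∎

**Theorem 4.7.** *Let the tolerances obey (2.5), and let Step 2 use the solver of Lemma 4.5. For every selection rule, every problem in $\mathcal P_q(L)$, and all $0<\epsilon\le\delta\le1$, Algorithm 1 stops within $C\epsilon^{-(1+p)\alpha}$ evaluations.*

*Proof.* In (4.4), use $V_j\le C$ and sum the geometric series, recalling that $\upsilon_j\ge c\epsilon^p$ for $j\in J$. ∎

Theorems 4.3 and 4.7 give the exact order $\epsilon^{-(1+p)\alpha}$ for the rules (P), (C), and (R). For $\eta=\gamma$, they give the exact order $\epsilon^{-2\alpha}$ for the rigid method with any rule.

### 4.3 Recovering the rigid complexity

Under a snap-back rule, an estimate outside $Y$ is used only if the preceding iterate was nearly feasible. The subproblems with very small penalty parameter then start from small function values, which limits their cost.

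**Theorem 4.8.** *In the setting of Theorem 4.7, let the rule be of type (S). Then, for every $\eta\in[\gamma,\sqrt\gamma)$, Algorithm 1 stops within $C\epsilon^{-2\alpha}$ evaluations.*

*Proof.* We split the sum in (4.4). The indices $j\in J$ with $\upsilon_j(1+E)>c_2\epsilon$ contribute at most $C\epsilon^{-2\alpha}$, by $V_j\le C$ and geometric summation.

Let $j\in J$ satisfy $\upsilon_j(1+E)\le c_2\epsilon$. Note that $j\ge1$, since there is no update at iteration $0$. By (4.3), we have $\|\hat y^j\|>E$, so $\hat y^j\notin Y$. Rule (S) then forces $y^{j-1}\in\varrho_jY$. Consequently,

$$V_{j-1}\le\upsilon_{j-1}\bigl(\|y^{j-1}\|+\|\hat y^{j-1}\|\bigr)\le2E\upsilon_{j-1}\varrho_j\le Ct_j .$$

By (2.1), $V_{j-1}^2\le C\upsilon_j$. The two estimates in (4.2) give first $\Delta_j\le C\upsilon_j$ and then $V_j^2\le C\upsilon_j$. By (4.5), these indices also contribute at most $C\epsilon^{-2\alpha}$. ∎

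By Theorem 4.3, no selection rule achieves a better order.

**Remark 4.9.** With the rules (P), (C), and (R), one can reduce the exponent by taking $\eta$ close to $\gamma$, but this slows the growth of the safeguard. By (2.1), $\varrho_kY$ can contain a multiplier of norm $M$ only if

$$\upsilon_0/\upsilon_k\ge(M/E)^{p/(p-1)} .$$

The exponents for detecting infeasibility and for reaching a large multiplier are thus Hölder conjugates. Snap-back rules allow any $\eta<\sqrt\gamma$ without raising the order of the evaluation count.

## 5 Conclusions

On the classes $\mathcal P_q(L)$ and with the tolerances (2.5), the quasi-polynomial evaluation bound of [2] can be replaced by a polynomial one. For projection, componentwise rules, and radial rescaling, the best possible exponent is $(1+p)(q+1)/q$. It exceeds the exponent of the rigid method for every $\eta\in(\gamma,\sqrt\gamma)$. Snap-back rules attain the rigid exponent. Since they are instances of the elastic method, the convergence results of [2] that hold for arbitrary selections apply to them.

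The lower bounds concern Algorithm 1 with its unscaled subproblem criterion. They do not restrict other frameworks, such as the two-phase method of [8], which also uses a different stopping test. The evaluation bounds require a sufficiently large $L$ and a dimension that grows as $\epsilon\to0$, whereas the bound on the penalty parameter holds in two variables. Finally, all comparisons are asymptotic for a fixed initial set $Y$. They are therefore compatible with the experiments in [2], where elastic safeguards perform well against a much larger rigid box at a fixed accuracy.
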